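# Covariate Adjusted Correlation under Log-Linear Distortion: Two Observations per Parameter in the Worst Case

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the correlation between two hidden variables that are observed $n$ times after multiplication by positive functions of a confounder. The logarithms of these functions are linear combinations, with unrestricted coefficients, of $p$ known functions. The hidden variables are independent of the confounder, non-degenerate, and bounded away from zero and infinity in absolute value. The covariance of their logarithms can be estimated at the rate $(n-p)^{-1/2}$. For the correlation of the variables themselves, we show that the minimax risk of the worst design has exact order $\{1+(n-2p)_+\}^{-1/2}$. An explicit estimate attains this bound for every design, and binning shows that the bound cannot be improved. We also give a lower bound for each individual design. For an equispaced confounder and a trigonometric basis, the minimax risk has order $n^{-1/2}$ if $p/n\le\kappa<2/3$, but order $(\log n)^{-2}$ if $2/3\le p/n\le\kappa<1$.

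Key words: binning, confounding, cumulant generating function, leverage, many covariates, minimax lower bound, multiplicative distortion model, retransformation.

Running Title: Adjusted Correlation with Many Parameters

## 1. Introduction

We consider how many parameters can be spent on a confounder before the correlation between two hidden variables is lost. In the multiplicative distortion model of Şentürk & Müller (2005), one observes a confounder $U_i$ and
$$\tilde X_i=\phi(U_i)X_i,\qquad \tilde Y_i=\psi(U_i)Y_i,\qquad i=1,\dots,n. \tag{1}$$
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, independent of the $U_i$. The target is the correlation $\rho$ of $X$ and $Y$.

For smooth distortions of a scalar confounder, Şentürk & Müller obtain a root-$n$ estimate from $m$ bins, where $\sqrt n\ll m\ll n/\log n$. They make three further comments. In practice, each bin should hold at least three points. A vector confounder would leave the bins sparsely filled. Finally, logarithms would make the distortion additive, but it is unclear how to return from the logarithms to $\rho$. We show that a single phenomenon connects these comments.

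Let $\log\phi$ and $\log\psi$ be linear combinations of known functions of $U$, one of them constant. We condition on the $U_i$, so that the assumption becomes
$$(\log\phi(U_i))_{i\le n}\in V,\qquad (\log\psi(U_i))_{i\le n}\in V \tag{2}$$
for a known subspace $V\subset\mathbb R^n$ of dimension $p$, which we call the design. This covers bin indicators, series expansions, and log-linear or log-additive effects of a vector confounder. The coefficients are unrestricted, as they are for classical partial correlation. The minimax risk is
$$R(V)=\inf_r\ \sup\ E|r-\rho|.$$
The infimum is over all estimates. The supremum is over the distortions and hidden laws allowed by Appendix A, which requires $|X|$ and $|Y|$ to be bounded away from zero and infinity.

Consider first the covariance matrix of the logarithms. Least squares residuals estimate it at the rate $(n-p)^{-1/2}$ for every $V$. Each parameter costs one observation, as in Fisher (1924). But this matrix does not determine $\rho$.

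Next, one could exponentiate the residuals, following Duan (1983). When $p$ is proportional to $n$, however, the residuals need not have approximately the law of the errors (Mammen, 1996; El Karoui & Purdom, 2018). The loss can be irreparable. Let $(X,Y)$ equal $(t,t)$, $(1,1/t)$ and $(1/t,1)$ with probabilities $0.05$, $0.475$ and $0.475$. As $t\to\infty$, the correlation of $(X,Y)$ tends to $1$, while that of $(1/X,1/Y)$ tends to $-19/21$. In bins of two points, these two pairs give the same law for the residuals.

Our main result is that, up to constants, bins are the worst case:
$$\sup_{\dim V=p}R(V)\asymp\{1+(n-2p)_+\}^{-1/2}. \tag{3}$$
Thus uniformly consistent estimation is possible for all designs if and only if $n-2p\to\infty$. The root-$n$ rate is available for all designs if and only if $\limsup p/n<1/2$. We also give a lower bound for each design. For trigonometric distortions of an equispaced confounder, it shows that the risk jumps from $n^{-1/2}$ to $(\log n)^{-2}$ at $p/n=2/3$, although a third of the degrees of freedom remain.

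Later work on (1) estimates the distortions by smoothing and divides them out (Cui *et al.*, 2009; Delaigle *et al.*, 2016). In this way Zhang *et al.* (2014) attain the asymptotic variance of the undistorted sample correlation, and Deng & Zhang (2024) treat a logarithmic variant. These methods need consistent estimates of the distortions, which are unavailable when $p$ is proportional to $n$.

The closest results concern regression residuals. Anscombe (1961) and McCullagh & Pregibon (1987) estimate low-order error cumulants, and the sum of cubes in Theorem 3 appears in their work. El Karoui & Purdom (2018) deconvolve residuals for Gaussian-like random designs. Cattaneo *et al.* (2018) use diagonal dominance to obtain robust standard errors when all leverages stay below a constant less than $1/2$. We also use diagonal dominance, but impose no condition on the leverages, and we must recover a functional that involves cumulants of all orders.

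It is classical that differences of two replicates lose information about asymmetry, while differences of three can retain it (Kotlarski, 1967; Horowitz & Markatou, 1996). The lower bound in (3) is a quantitative form of this fact. To our knowledge, the upper bound for all designs, the lower bound for each design and the transition at $2/3$ are new.

Section 2 derives an equation for the cumulant generating function of the hidden logarithms. Section 3 gives the estimate and its risk, Section 4 the lower bounds, and Section 5 the trigonometric application. The proofs are in Section 6. Conditions and auxiliary results are collected in the Appendix.

## 2. Covariate adjustment via linear contrasts

Rescaling $X$ and $Y$ changes neither $\rho$ nor the model, so we assume $E\log|X|=E\log|Y|=0$. Put
$$Z_i=(\log|\tilde X_i|,\log|\tilde Y_i|)^T,\qquad \varepsilon_i=(\log|X_i|,\log|Y_i|)^T.$$
Let $M$ be the orthogonal projection onto $V^\perp$. For $x\in\mathbb R^n$, write $\langle x,Z\rangle=\sum_lx_lZ_l\in\mathbb R^2$. By (2), $\langle x,Z\rangle=\langle x,\varepsilon\rangle$ whenever $x\in V^\perp$.

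Let $\Sigma$ be the covariance matrix of $\varepsilon_1$, and define
$$L(\lambda)=Ee^{\lambda\cdot\varepsilon_1},\qquad K=\log L,\qquad G(\lambda)=\nabla K(\lambda)-\Sigma\lambda .$$
Then $G(\lambda)=O(|\lambda|^2)$. We need these functions on $D=\{\lambda\in\mathbb R^2:|\lambda|\le2\}$.

Let $\mathcal I=\{(1,0),(0,1),(2,0),(0,2),(1,1)\}$. For $\lambda=(j,k)\in\mathcal I$, the sign $s_{\lambda,i}$ of $X_i^jY_i^k$ is observed. With $\theta_\lambda=E(s_{\lambda,1}e^{\lambda\cdot\varepsilon_1})/L(\lambda)$, we have
$$\mu_{jk}=E(X^jY^k)=\theta_\lambda e^{K(\lambda)},\qquad 
\rho=\frac{\mu_{11}-\mu_{10}\mu_{01}}{\sqrt{(\mu_{20}-\mu_{10}^2)(\mu_{02}-\mu_{01}^2)}}. \tag{4}$$

For any $c,h\in V^\perp$, independence gives
$$E\{e^{\lambda\cdot\langle c,Z\rangle}\langle h,Z\rangle\}
=E\{e^{\lambda\cdot\langle c,Z\rangle}\}\Big\{(h^Tc)\Sigma\lambda+\sum_lh_lG(c_l\lambda)\Big\}. \tag{5}$$
Identities of this kind are standard in the theory of linear forms (Kagan *et al.*, 1973; Bonhomme & Robin, 2010). If $c_i=1$, the term $h_iG(\lambda)$ appears in (5). The following lemma supplies enough pairs $(c,h)$ for which this term dominates the rest of the sum.

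**Lemma 1.** *For every $V$ there is a family of at most $2(n-p)$ units $\alpha$, with distinct indices $i(\alpha)$, vectors $c_\alpha,h_\alpha\in V^\perp$ and weights $0<w_\alpha\le2$, such that:*

(a) *$c_{\alpha,i(\alpha)}=1$, and $|c_{\alpha l}|\le1$ for all $l$.*

(b) *$h_{\alpha,i(\alpha)}-\sum_{l\ne i(\alpha)}|h_{\alpha l}|c_{\alpha l}^2\ge w_\alpha/5$, and $\|h_\alpha\|^2\le5w_\alpha$.*

(c) *$\|\sum_\alpha x_\alpha c_\alpha\|\le3\|x\|$ and $\|\sum_\alpha x_\alpha h_\alpha\|\le3\|x\|$ for all $x$.*

(d) *$W=\sum_\alpha w_\alpha\ge(n-2p)/2$.*

(e) *The units form at most three groups. In the first, $w_\alpha=1$. In the other two, $c_\alpha$ has a second entry $\tau_\alpha$ with $(\tau_\alpha-1)^2\le w_\alpha$ or $(\tau_\alpha+1)^2\le w_\alpha$, respectively, and the squares of its remaining $n-2$ entries sum to at most $3w_\alpha$.*

The units are computed from $M$ in Appendix B.

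## 3. Estimation of covariate adjusted correlation and its risk

Let $F_\alpha(\lambda)=\exp(\lambda\cdot\langle c_\alpha,Z\rangle)$ and $\hat\Sigma=(n-p)^{-1}\sum_{i,j}M_{ij}Z_iZ_j^T$. A bar, as in $\bar h_\alpha$, denotes the average over the group containing $\alpha$. Motivated by (5), define
$$A(\lambda)=\sum_\alpha F_\alpha(\lambda)\{\langle h_\alpha-\bar h_\alpha,Z\rangle-(h_\alpha^Tc_\alpha)\hat\Sigma\lambda\},$$
$$(\mathcal Lg)(\lambda)=\sum_\alpha F_\alpha(\lambda)\sum_lh_{\alpha l}\,g(c_{\alpha l}\lambda),\qquad N(\lambda)=\sum_\alpha w_\alpha F_\alpha(\lambda).$$
Note that $A(0)=0$. The operator $\mathcal L$ acts on the Banach space of continuous $g:D\to\mathbb R^2$ with
$$\|g\|_*=\sup_{\lambda\ne0}|g(\lambda)|/|\lambda|^2<\infty .$$
We show in Section 6 that it is always invertible, by a Neumann series. Let $\hat G$ solve the linear equation
$$(\mathcal L\hat G)(\lambda)=A(\lambda)-A'(0)\lambda, \tag{6}$$
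and set
$$\hat K(\lambda)=\tfrac12\lambda^T\hat\Sigma\lambda+\int_0^1\lambda\cdot\hat G(t\lambda)\,dt,\qquad
\hat\theta_\lambda=\frac{\sum_\alpha w_\alpha s_{\lambda,i(\alpha)}F_\alpha(\lambda)}{N(\lambda)}. \tag{7}$$
The estimate $r$ is obtained by substituting (7) into (4) and truncating to $[-1,1]$. We put $r=0$ if there are no units or an estimated variance is not positive.

Remark 1: The estimate does not use the constants $B$ and $\nu$ of Appendix A, and its law does not depend on the distortions. The hidden variables may take both signs and may have mean zero. Their regressions on each other need not be linear.

From now on, $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, $C$ and the constants in $\asymp$ depend only on $B$ and $\nu$.

**Theorem 1.** *Under conditions (C1)–(C4) of Appendix A, for every $n$ and every design $V$,*
$$E|r-\rho|\le\frac{C}{\sqrt{1+W}}\le\frac{\sqrt2\,C}{\sqrt{1+(n-2p)_+}} .$$

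Remark 2: The proof gives the same bound for $E\min\{1,\sup_D|\hat K-K|\}$. This is a result on the error law in any fixed-design linear regression with an intercept and bounded i.i.d. errors.

Remark 3: If $n-2p$ is small relative to $n$, every leverage can be close to $1/2$. Residuals can then come in nearly opposite pairs, and the choice $h=c$ gives almost no dominance. Appendix B recovers the missing information from the small eigenvalue of each such pair.

## 4. Lower bounds for the risk

The first lower bound concerns the binned model.

**Theorem 2.** *Assume (C1)–(C4). Let $V$ be spanned by the indicators of $p$ non-empty bins that partition the sample. Let $n_3$ be the number of observations in bins with at least three points. Then*
$$R(V)\asymp(1+n_3)^{-1/2}.$$
*Consequently, (3) holds for all $1\le p\le n$.*

Bins of two points therefore contribute nothing to the rate, however many there are. The next bound applies to every design and involves
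$$S=\sum_{i,j}M_{ij}^3 .$$
The proof shows that $0\le S\le n$.

**Theorem 3.** *Under (C1)–(C4), for every $n\ge2$ and every design $V$,*
$$R(V)\ge\frac{1}{C(\log n)^{3/2}\sqrt{\log n+S}} .$$

In particular, the root-$n$ rate requires $S$ to be at least of order $n/(\log n)^3$.

Remark 4: These lower bounds use the absence of a bound on the coefficients in (2). They make no claim for distortions of known bounded size or smoothness, so they do not conflict with the smoothing results cited in Section 1. They do apply, even when $\phi=\psi=1$, to every estimate that is unchanged by distortions of the form (2).

## 5. Application to trigonometric distortions

Let $U_i=i/n$, and let $\log\phi$ and $\log\psi$ be trigonometric polynomials of period one and degree at most $J$. Denote this design by $V_J$. Its dimension is $p=2J+1$ when $2J+1\le n$.

**Theorem 4.** *Assume (C1)–(C4), fix $0<\kappa<1$, and let $p=2J+1\le\kappa n$. With constants depending only on $B$, $\nu$ and $\kappa$:*

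(a) *if $\kappa<2/3$, then $R(V_J)\asymp n^{-1/2}$;*

(b) *if $p\ge2n/3$, then $R(V_J)\asymp(\log n)^{-2}$.*

The covariance of the logarithms is root-$n$ estimable in both cases. In case (b), no three residual frequencies sum to zero modulo $n$. The third cumulant then disappears from the residuals, an effect familiar for narrow-band signals. It cannot be varied freely with all other cumulants held fixed, because a density must stay non-negative (compare Marcinkiewicz, 1939). The rate $(\log n)^{-2}$ measures how much freedom remains.

We do not determine the exact rate when $p/n$ increases to $2/3$ or to $1$.

## 6. Proofs of the main results

*Proof of Theorem 1.* We first invert $\mathcal L$. Put $Q(\lambda)=\sum_\alpha F_\alpha(\lambda)h_{\alpha,i(\alpha)}$. By Lemma 1(a,b), $Q\ge N/5>0$ on $D$, and
$$|(\mathcal Lg)(\lambda)-Q(\lambda)g(\lambda)|\le\{Q(\lambda)-N(\lambda)/5\}\,\|g\|_*|\lambda|^2 .$$
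Since $D$ is compact, $Q^{-1}\mathcal L$ is at distance less than one from the identity. Hence $\mathcal L$ is invertible. The same inequality gives
$$\|\mathcal Lg\|_*\ge N(\lambda)\|g\|_*/5-Q(\lambda)\{\|g\|_*-|g(\lambda)|/|\lambda|^2\}.$$
Letting $|g(\lambda)|/|\lambda|^2$ approach its supremum, we obtain
$$\|g\|_*\le5\|\mathcal Lg\|_*\big/\min_DN. \tag{8}$$

We may assume $W\ge1$, because $|r-\rho|\le2$. Let $\Omega$ be the set of points of $\mathbb C^2$ within distance $\min(1,1/B)$ of $D$. It is convex and symmetric. On $\Omega$ we have $|\operatorname{Im}\lambda\cdot\varepsilon_1|\le1$, so $\operatorname{Re}L\ge\cos1$ by Jensen's inequality. Therefore $K$ is holomorphic there, and
$$|K(\lambda)|+|G(\lambda)|\le C|\lambda|^2,\qquad |\nabla K(\lambda)|\le C|\lambda|. \tag{9}$$

The function $\Xi=A-\mathcal LG$ is thus holomorphic on $\Omega$. Put
$$f_\alpha=EF_\alpha=\prod_lL(c_{\alpha l}\lambda),\qquad m_\alpha=\sum_lh_{\alpha l}\nabla K(c_{\alpha l}\lambda).$$
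Since $\sum_\alpha F_\alpha\bar h_\alpha=\sum_\alpha\bar F_\alpha h_\alpha$, we have $\Xi=\Xi_1+\Xi_2-\Xi_3-\Xi_4$, where
$$\begin{aligned}
\Xi_1&=\sum_\alpha(F_\alpha-f_\alpha)\langle h_\alpha,\varepsilon\rangle-\sum_\alpha m_\alpha F_\alpha,&
\Xi_2&=\sum_\alpha(f_\alpha-\bar f_\alpha)\langle h_\alpha,\varepsilon\rangle,\\
\Xi_3&=\sum_\alpha(\bar F_\alpha-\bar f_\alpha)\langle h_\alpha,\varepsilon\rangle,&
\Xi_4&=\sum_\alpha F_\alpha\,(h_\alpha^Tc_\alpha)(\hat\Sigma-\Sigma)\lambda .
\end{aligned}$$
We bound these terms for fixed $\lambda\in\Omega$.

By (5), $E\Xi_1=0$. By (9), $|m_\alpha|\le C\|h_\alpha\|$. Lemma 2 of Appendix C and Lemma 1(b) then give $E|\Xi_1|^2\le CW$.

By Lemma 1(c), $E|\Xi_2|^2\le C\sum_\alpha|f_\alpha-\bar f_\alpha|^2$. In the first group, $|f_\alpha|^2\le C=Cw_\alpha$. In the other two, Lemma 1(e) and (9) give
$$|f_\alpha-L(\lambda)L(\pm\lambda)|^2\le Cw_\alpha,$$
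with the sign fixed within each group. A group mean minimizes the sum of squared deviations, so $E|\Xi_2|^2\le CW$.

A group of $k$ units contributes to $\Xi_3$ the product of $\bar F-\bar f$ and $\langle\sum h_\alpha,\varepsilon\rangle$. By Lemma 2 and Lemma 1(c), their $L^2$ norms are at most $Ck^{-1/2}$ and $Ck^{1/2}$. Hence $E|\Xi_3|\le C$.

The matrix $\hat\Sigma$ is unbiased, and its entries have variance at most $C\sum M_{ij}^2/(n-p)^2=C/(n-p)$. The $L^2$ norm of $\sum_\alpha F_\alpha h_\alpha^Tc_\alpha$ is at most $C\sum_\alpha\sqrt{w_\alpha}\le C\sqrt{(n-p)W}$. Hence $E|\Xi_4|\le C\sqrt W$.

Altogether, $\sup_\Omega E|\Xi|\le C\sqrt W$. Because $\mathcal LG=O(|\lambda|^2)$, we have $\Xi(0)=0$ and $\Xi'(0)=A'(0)$. Equation (6) therefore gives
$$\mathcal L(\hat G-G)(\lambda)=\Xi(\lambda)-\Xi'(0)\lambda .$$
By Cauchy's estimates, the second derivatives of $\Xi$ on $D$ are at most $C\int_\Omega|\Xi|$. Thus
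$$E\|\mathcal L(\hat G-G)\|_*\le C\sqrt W. \tag{10}$$

Let $\mathcal E$ be the event $|\langle W^{-1}\sum_\alpha w_\alpha c_\alpha,\varepsilon\rangle|\le1$. By Lemma 1(c) and Chebyshev's inequality, $P(\mathcal E^c)\le C/W$. On $\mathcal E$, Jensen's inequality gives $\min_DN\ge e^{-2}W$.

Also, $N(\lambda)(\hat\theta_\lambda-\theta_\lambda)=\sum_\alpha w_\alpha(s_{\lambda,i(\alpha)}-\theta_\lambda)F_\alpha$ has mean zero, since $c_{\alpha,i(\alpha)}=1$. By Lemma 2, its variance is at most $CW$. Combining these facts with (8), (10) and $W\le4(n-p)$, we find
$$E\Big[1_{\mathcal E}\Big\{\sup_D|\hat K-K|+\max_{\mathcal I}|\hat\theta_\lambda-\theta_\lambda|\Big\}\Big]\le C/\sqrt W .$$

The moments in (4) are bounded, and both variances are at least $\nu$, because $\mu_{20},\mu_{02}\ge1$. Hence
$$|r-\rho|\le C\max_{\lambda\in\mathcal I}\{|\hat K(\lambda)-K(\lambda)|+|\hat\theta_\lambda-\theta_\lambda|\}. \tag{11}$$
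This follows by differentiation when the maximum is small, and from $|r-\rho|\le2$ otherwise. The first inequality of the theorem follows, and Lemma 1(d) gives the second. ∎

*Proof of Theorem 2.* In Appendix B, each point in a bin of size at least three is a unit of weight one, and smaller bins give no units. So $W=n_3$, and Theorem 1 gives the upper bound.

For the lower bound, let $\pi_0=1/2$ and $\pi_{\pm1}=1/4$. For $|\delta|\le1$, let $P_\delta$ assign to $(\log X,\log Y)=(B/2)(x,y)$ the probability
$$\tfrac12\pi_x\{1+\delta y(2x^2-1)\},\qquad x\in\{-1,0,1\},\quad y\in\{-1,1\}.$$
The marginals are non-degenerate and do not depend on $\delta$. Also,
$$\operatorname{cov}(X,Y)=\tfrac12\delta\{\cosh(B/2)-1\}\sinh(B/2).$$
Thus $\rho$ is a fixed positive multiple of $\delta$.

The law $P_{-\delta}$ is the reflection of $P_\delta$ through the origin. The difference of two independent draws therefore has the same law under both, and so do the residuals from bins of size at most two. The Hellinger affinity of $P_\delta$ and $P_{-\delta}$ is $\sqrt{1-\delta^2}$. Hence the total variation distance between the two laws of all residuals is at most
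$$\{1-(1-\delta^2)^{n_3}\}^{1/2}\le|\delta|\sqrt{n_3}.$$
Now apply Lemma 3 of Appendix C with $\delta=\tfrac12(1+n_3)^{-1/2}$.

If the bin sizes differ by at most one, then $n_3\le3(n-2p)_+$. Together with Theorem 1, this proves (3). ∎

*Proof of Theorem 3.* Define the symmetric array $\Theta_{ijk}=\sum_lM_{li}M_{lj}M_{lk}$. Since $M^2=M$,
$$\sum_{i,j,k}\Theta_{ijk}^2=S,\qquad \sum_{i,j,k}\Theta_{ijk}x_ix_jx_k=\sum_lx_l^3\quad(x\in V^\perp). \tag{12}$$
In particular, $0\le S\le\sum M_{ij}^2\le n$. For a large constant $T_0=T_0(B)$, set
$$T=T_0\sqrt{\log n},\qquad \sigma=\frac B{8T},\qquad \delta=\frac1{16\sqrt{T^2+S}} .$$

For $0\le u\le\delta$, let $q_u$ be the signed density of Lemma 4 in Appendix C. Let $\bar q_u$ be its restriction to $[-T,T]$, normalized to a probability density. By Lemma 4(a,b),
$$\int e^{2\sigma|x|}\,|q_u-\bar q_u|\,dx\le\omega:=Ce^{-7T^2/16}. \tag{13}$$
As $T_0\to\infty$, both $n\omega$ and $\omega/(\delta\sigma^3)$ tend to zero, uniformly in $n\ge2$ and $V$.

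For $u\in\{0,\delta\}$, let $\log Y=\pm B/4$ with equal probabilities. Let $X=Ye^{\sigma\zeta}$, where $\zeta$ is independent of $Y$ and has density $\bar q_u*\bar q_0$. Since $|\sigma\zeta|\le B/4$, condition (C3) holds. So does (C4), because $EX^2/(EX)^2\ge EY^2/(EY)^2$. We have
$$\rho=\Big\{\frac{\operatorname{var}Y}{t\,EY^2-(EY)^2}\Big\}^{1/2},\qquad t=\frac{Ee^{2\sigma\zeta}}{(Ee^{\sigma\zeta})^2}\in[1,e^{B/2}].$$
Lemma 4(c) and (13) give $\log t=2\sigma^2+6u\sigma^3+O(\omega)$. The two correlations therefore differ by at least $\delta\sigma^3/C$, which has the order claimed in the theorem.

By Lemma 3, it remains to show that the two laws of $M(\zeta_1,\dots,\zeta_n)^T$ have total variation distance at most $1/2$. Consider first the signed densities $g_u=(q_u*q_0)^{\otimes n}$. Their Fourier transforms are
$$\hat g_u(x)=\exp\Big(-\|x\|^2-\mathrm iu\sum_lx_l^3\Big).$$
Put $\mathcal D=\sum\Theta_{ijk}\partial_i\partial_j\partial_k$. By (12), the functions $g_\delta-g_0$ and $-\int_0^\delta\mathcal Dg_u\,du$ have the same Fourier transform on $V^\perp$. The corresponding signed measures thus have the same image under $M$.

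The function $q_0^{\otimes n}$ is the standard normal density. The ratio $-\mathcal Dq_0^{\otimes n}/q_0^{\otimes n}$ is the third-order Hermite polynomial with coefficient array $\Theta$, and its second moment is $6S$. Placing the derivatives on the normal factor of the convolution gives
$$\|\mathcal Dg_u\|_1\le\|q_u\|_1^n\,\|\mathcal Dq_0^{\otimes n}\|_1\le(1+\omega)^n\sqrt{6S}.$$
Replacing $q$ by $\bar q$ in all $2n$ factors changes $g_u$ by at most $(1+\omega)^{2n}-1$ in $L^1$. The required distance is therefore at most
$$\tfrac12\delta\sqrt{6S}\,(1+\omega)^n+(1+\omega)^{2n}-1 .$$
Since $\delta\sqrt S\le1/16$, this is less than $1/2$ for large $T_0$. ∎

*Proof of Theorem 4.* The laws $P_{\pm\delta}$ of Theorem 2, with $\delta=1/(2\sqrt n)$, give $R(V)\ge n^{-1/2}/C$ for every $V$. This is the lower bound in (a).

For $V_J$ we have $M_{jl}=n^{-1}\sum_{J<k<n-J}e^{2\pi\mathrm ik(j-l)/n}$. Thus $nS$ counts the triples of integers in $(J,n-J)$ whose sum is divisible by $n$. If $p\ge2n/3$, then $3(J+1)>n$, and every such triple has sum strictly between $n$ and $2n$. So $S=0$, and Theorem 3 gives the lower bound in (b).

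For the upper bounds we may assume that $n$ is large. Constants may now depend on $\kappa$. Let $\chi$ be the symmetric triangular density on $(\kappa/2,1-\kappa/2)$, extended with period one. Its Fourier coefficients are $\hat\chi_0=1$ and
$$\hat\chi_l=(-1)^l\Big\{\frac{\sin(\pi l(1-\kappa)/2)}{\pi l(1-\kappa)/2}\Big\}^2,\qquad l\ne0 .$$
They are absolutely summable, and $\sup_{l\ne0}|\hat\chi_l|<1$. The sum $\sum_l\hat\chi_l^k$ is the $k$-fold circular convolution of $\chi$ at zero. It is positive if $(k\kappa/2,\,k-k\kappa/2)$ contains an integer. When $\kappa<2/3$, this holds for every $k\ge2$.

For $-n/2<l\le n/2$, put
$$c_l=\sum_{j\in\mathbb Z}\hat\chi_{l+jn}\Big/\sum_{j\in\mathbb Z}\hat\chi_{jn},\qquad \beta_k=\sum_lc_l^k .$$
Then $c_0=1$, and $c\to\hat\chi$ in $\ell^1$ as $n\to\infty$. Hence there is a fixed integer $k_1\ge3$ such that
$$\|c\|_1\le C,\qquad \sum_{l\ne0}|c_l|^{k_1}\le\tfrac12,\qquad \beta_2\ge1. \tag{14}$$
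In case (a), also $\beta_k\ge1/C$ for $2\le k<k_1$.

The discrete Fourier transform of $c$ at frequency $k$ is proportional to $\chi(k/n)$, which vanishes for $|k|\le J$. So the $n$ cyclic shifts $c_\alpha$ of $c$ lie in $V_J^\perp$ and sum to zero. By Young's inequality, $\|\sum x_\alpha c_\alpha\|\le C\|x\|$.

Define $F_\alpha$ and $\hat\theta_\lambda$ from these shifts, with $w_\alpha=1$. Then $N\ge n$ by Jensen's inequality, and Lemma 2 gives $E|\hat\theta_\lambda-\theta_\lambda|\le C/\sqrt n$. By (11), it remains to estimate $K$ on $D$.

Let $P$ be the law of $\varepsilon_1$. The statistic $\hat H=n^{-1}\sum_\alpha F_\alpha$ has mean $H_P(\lambda)=\prod_lL(c_l\lambda)$, an entire function. Fix $\Lambda\ge2$. For complex $|\lambda|\le\Lambda+1$, changing one observation changes $\hat H$ by at most $e^{C\Lambda}/n$, because $\|c\|_1\le C$. The Efron–Stein inequality (Appendix C) and the mean value property give, for a constant $C_1$,
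$$E\sup_{\lambda\in\mathbb C^2,\,|\lambda|\le\Lambda}|\hat H-H_P|\le n^{-1/2}e^{C_1\Lambda}.$$

Choose a centred law $\hat P$ on $\{|\varepsilon|\le B\}$ that minimizes the corresponding distance of $H_{\hat P}$ from $\hat H$ to within $1/n$. Choosing from a countable dense family makes this measurable. Then $\eta=\sup_{|\lambda|\le\Lambda}|H_{\hat P}-H_P|$ satisfies
$$E\eta\le3n^{-1/2}e^{C_1\Lambda}.$$
We estimate $K$ by the cumulant generating function $\hat K$ of $\hat P$.

Fix a unit vector $e\in\mathbb R^2$, and put
$$\Delta(z)=\hat K(ze)-K(ze),\qquad \Gamma(z)=\sum_l\Delta(c_lz)=\log H_{\hat P}(ze)-\log H_P(ze).$$
For real $|z|\le\Lambda$, both values of $H$ are at least one, so $|\Gamma(z)|\le\eta$. On a fixed small complex disc, both logarithms have modulus at most $1/2$ by (9), so $|\Gamma|\le C\eta$ there.

Let $\Delta_k$ be the Taylor coefficients of $\Delta$ at zero. Then $\Delta_0=\Delta_1=0$, and Cauchy's estimates give
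$$|\beta_k\Delta_k|\le C\eta,\qquad 2\le k<k_1. \tag{15}$$
Let $\Delta^*$ and $\Gamma^*$ be the remainders after subtracting the Taylor polynomials of degree $k_1-1$. The two bounds on $\Gamma$ give $|\Gamma^*(z)|\le C\eta|z|^{k_1}$ on $[-\Lambda,\Lambda]$. Also,
$$\Delta^*(z)=\Gamma^*(z)-\sum_{l\ne0}\Delta^*(c_lz).$$
The supremum of $|\Delta^*(z)|/|z|^{k_1}$ over this interval is finite. By (14), it is at most $C\eta$ plus half of itself. Therefore
$$|\Delta^*(z)|\le C\eta|z|^{k_1},\qquad -\Lambda\le z\le\Lambda. \tag{16}$$
These bounds are uniform in $e$.

In case (a), take $\Lambda=2$. Then (15) and (16) give $\sup_D|\hat K-K|\le C\eta$, whose mean is at most $C/\sqrt n$.

In case (b), take $\Lambda=(\log n)/(4C_1)$, so that $E\eta\le3n^{-1/4}$. Since $P$ and $\hat P$ are centred probability laws on the same ball, $|\Delta(z)|\le B|z|$ for real $z$. By (16), the polynomial $\Delta-\Delta^*$ is bounded on $[-\Lambda,\Lambda]$ by $B\Lambda+C\eta\Lambda^{k_1}$. Its degree is bounded, so rescaling to $[-1,1]$ gives
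$$|\Delta_k|\le C\Lambda^{-k}(\Lambda+\eta\Lambda^{k_1}),\qquad k<k_1 .$$
Use this for $k\ge3$, and (15) for $k=2$. With (16), we obtain
$$E\sup_D|\hat K-K|\le C(\Lambda^{-2}+\Lambda^{k_1}E\eta)\le C(\log n)^{-2}.\qquad ∎$$

## Appendix

### Appendix A: Technical conditions

(C1) The pairs $(X_i,Y_i)$ are i.i.d. and independent of $(U_1,\dots,U_n)$.

(C2) The functions $\phi$ and $\psi$ are positive and satisfy (2). The space $V$ is known and contains the constant vectors. Any two vectors of $V$ may occur in (2).

(C3) The vector $(\log|X|,\log|Y|)$ is almost surely finite and within Euclidean distance $B$ of its mean.

(C4) $\operatorname{var}X\ge\nu EX^2$ and $\operatorname{var}Y\ge\nu EY^2$.

Here $B>0$ is arbitrary and $0<\nu\le\nu_0(B)$. The constant $\nu_0(B)>0$ is small enough that the fixed marginal laws in the proof of Theorem 2, and the law of $Y$ in the proof of Theorem 3, satisfy (C4). The upper bounds do not need $\nu\le\nu_0(B)$.

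The conditions are unchanged when a positive constant is moved from a distortion to its hidden variable. The usual normalization to no average distortion can therefore be imposed or omitted without affecting $R(V)$.

### Appendix B: Explicit form of the contrasts

*Proof of Lemma 1.* Call $i\ne j$ linked if $|M_{ij}|\ge2/5$. Since
$$\sum_{l\ne i}M_{il}^2=M_{ii}(1-M_{ii})\le1/4<2(2/5)^2,$$
each index is linked to at most one other.

*Single units.* Each unlinked $i$ with $M_{ii}>1/2$ is a unit of the first group. With $e_i$ the $i$th coordinate vector, put
$$c=h=Me_i/M_{ii},\qquad w=1 .$$
Then $c_i=1$, $|c_l|<4/5$ for $l\ne i$, and $\sum_{l\ne i}c_l^2=(1-M_{ii})/M_{ii}<1$. This gives (a) and (b).

*Paired units.* For a linked pair, write the eigenvalues of its $2\times2$ block of $M$ as $1-a\ge b$. They lie in $[0,1]$ and differ by at least $2|M_{ij}|$, so $a+b\le1/5$. The pair is a unit if $b>a$. In that case $b>0$ and $a<1/10$.

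Let $v,v'$ be orthonormal eigenvectors for $1-a$ and $b$, extended by zeros to $\mathbb R^n$. Choose the sign of $v$ and label the pair so that $v_i\ge|v_j|$. Then $v_i^2\ge1/2$. Take $i$ as the index of the unit, and put $\tau=v_j/v_i$, $\gamma=1-|\tau|$ and
$$c=\frac{Mv}{(1-a)v_i},\qquad d=\frac{v_iMv}{1-a}+\frac{v_i'Mv'}{b},\qquad h=bd+\gamma c,\qquad w=b+\gamma^2 .$$
The unit belongs to the second or third group according to the sign of $\tau$.

On the pair, $Mv$ and $Mv'$ agree with $(1-a)v$ and $bv'$. They are orthogonal, with squared norms $1-a$ and $b$. Hence
$$(c_i,c_j)=(1,\tau),\qquad(d_i,d_j)=(1,0),\qquad\|c\|^2\le20/9,\qquad\|d\|^2\le1/b,$$
$$\ell^2:=\sum_{l\ne i,j}c_l^2=\frac{a}{(1-a)v_i^2}\le\frac{20a}9<\frac29 .$$
This gives (a), (e) and $\|h\|^2\le2b+40\gamma^2/9\le5w$.

Since $a<\min(b,1/10)$, we have $\sqrt b\,\ell^2\le0.71b$ and $\gamma\ell^3\le\gamma^2/2+\ell^6/2\le\gamma^2/2+0.06b$. Therefore
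$$h_i-\sum_{l\ne i}|h_l|c_l^2\ \ge\ b+\gamma(1-|\tau|^3)-\sqrt b\,\ell^2-\gamma\ell^3\ \ge\ 0.23b+\gamma^2/2\ \ge\ w/5,$$
which completes (b).

*The whole family.* Each $c_\alpha$ and $h_\alpha$ is the image under $M$ of a vector of norm at most $3$, supported on the one or two indices of its unit. These supports are disjoint, which proves (c).

For (d), write $n-2p=\sum_i(2M_{ii}-1)$. A single unit contributes at most $1$ to this sum, and a paired unit contributes $2(b-a)\le2w$. Every other unlinked index or linked pair contributes at most zero.

Finally, each unit contributes more than $1/2$ to $\operatorname{tr}M=n-p$, which bounds the number of units. ∎

### Appendix C: Auxiliary results

For a real or complex vector statistic $\Phi$ of independent observations, write $\operatorname{var}\Phi=E|\Phi-E\Phi|^2$. A superscript $(l)$ means that observation $l$ is replaced by an independent copy. The Efron–Stein inequality (Steele, 1986) states that
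$$\operatorname{var}\Phi\le\tfrac12\sum_lE|\Phi^{(l)}-\Phi|^2 .$$

**Lemma 2.** *Let vectors $c_\alpha$, with distinct indices $i(\alpha)$, satisfy Lemma 1(a) and $\|\sum x_\alpha c_\alpha\|\le C_0\|x\|$. Put $F_\alpha=\exp(\lambda\cdot\langle c_\alpha,\varepsilon\rangle)$, where $\lambda\in\mathbb C^2$ and $|\lambda|\le3$. Let $s_i\in[-1,1]$ be a function of $(X_i,Y_i)$. Then, for all fixed $x_\alpha\in\mathbb C$ and $h_\alpha\in\mathbb R^n$,*
$$\operatorname{var}\sum_\alpha x_\alpha s_{i(\alpha)}F_\alpha\le C\|x\|^2,\qquad
\operatorname{var}\sum_\alpha(F_\alpha-EF_\alpha)\langle h_\alpha,\varepsilon\rangle\le C\sum_\alpha\|h_\alpha\|^2,$$
*where $C$ depends only on $B$ and $C_0$.*

*Proof.* Every row and column of $(c_{\alpha l})$ has norm at most $C_0$. Hoeffding's lemma gives $E|F_\alpha|^4\le C$ and $E|\langle h,\varepsilon\rangle|^4\le C\|h\|^4$. We have
$$F_\alpha^{(l)}-F_\alpha=F_\alpha\{c_{\alpha l}\,\lambda\cdot(\varepsilon_l^{(l)}-\varepsilon_l)+O(c_{\alpha l}^2)\}.$$
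Hence, for any numbers $y_\alpha$ not depending on $l$, random or not,
$$\begin{aligned}\sum_l\Big|\sum_\alpha y_\alpha(F_\alpha^{(l)}-F_\alpha)\Big|^2
&\le C\Big\|\sum_\alpha y_\alpha F_\alpha c_\alpha\Big\|^2+C\sum_l\Big(\sum_\alpha c_{\alpha l}^2|y_\alpha F_\alpha|\Big)^2\\
&\le C\sum_\alpha|y_\alpha F_\alpha|^2 .\end{aligned} \tag{17}$$
The last step uses the hypothesis for the first term and the Cauchy–Schwarz inequality for the second.

For the first assertion, apply the Efron–Stein inequality and (17) with $y_\alpha=x_\alpha s_{i(\alpha)}$. The change in $s_l$ affects at most one term, and by at most $2|x_\alpha F_\alpha^{(l)}|$.

For the second, replacing observation $l$ changes the statistic by
$$\sum_\alpha(F_\alpha^{(l)}-F_\alpha)\langle h_\alpha,\varepsilon\rangle+(\varepsilon_l^{(l)}-\varepsilon_l)\sum_\alpha h_{\alpha l}(F_\alpha^{(l)}-EF_\alpha).$$
Apply (17) to each coordinate of the first term. By the first assertion with $s_i=1$, the second term has mean square at most $C\sum_\alpha h_{\alpha l}^2$. Summing over $l$ completes the proof. ∎

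**Lemma 3.** *Consider two laws of positive pairs $(X,Y)$ that satisfy (C3) and (C4), with correlations $\rho_0$ and $\rho_1$. Let $\xi$ be the $n\times2$ matrix with rows $(\log X_i,\log Y_i)$, and let $d_M$ be the total variation distance between the two laws of $M\xi$. Then*
$$R(V)\ge\tfrac12|\rho_0-\rho_1|(1-d_M).$$

*Proof.* Give each vector in (2) an independent $N(0,t^2(I-M))$ prior. The data are equivalent to $M\xi$ and $(I-M)Z$, where $Z$ has rows $Z_i^T$. Given $\xi$, the second component is Gaussian with mean $(I-M)\xi$. Since $\xi$ is bounded, replacing this mean by zero changes the law of the data by $o(1)$ in total variation as $t\to\infty$.

The two marginal laws of the data therefore have distance at most $d_M+o(1)$. Integrate the inequality $|r-\rho_0|+|r-\rho_1|\ge|\rho_0-\rho_1|$ against the minimum of their densities, and let $t\to\infty$. ∎

**Lemma 4.** *Let $T\ge1$ and $0\le u\le1/(16T)$. Define the real Schwartz function*
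$$q_u(x)=\frac1{2\pi}\int\exp(-\mathrm itx-t^2/2-\mathrm iut^3)\,dt .$$
*Then:*

(a) *$q_u>0$ on $[-T,T]$;*

(b) *$|q_u(x)|\le\exp(-T|x|+9T^2/16)$ for all $x$;*

(c) *$\int e^{sx}q_u(x)\,dx=\exp(s^2/2+us^3)$ for real $|s|<T$.*

*Proof.* Shift the contour from $\mathrm it$ to $y+\mathrm it$, where $1+6uy>0$. The integrand has Gaussian decay on all intermediate lines, so
$$q_u(x)=\frac{e^{-yx+y^2/2+uy^3}}{2\pi}\int\exp\{-(1+6uy)t^2/2+\mathrm it(y+3uy^2-x)-\mathrm iut^3\}\,dt .$$

For (b), take $y=\pm T$ with the sign of $x$. Then $u|y|^3\le T^2/16$ and $1+6uy\ge5/8$, and the bound follows by taking absolute values.

For (a), choose $y$ with $y+3uy^2=x$ and $1+6uy=\sqrt{1+12ux}\ge1/2$. The integral is then a positive multiple of $E\cos(u\zeta^3)$, where $\zeta$ is centred normal with variance at most $2$. This expectation is at least $1-u^2E\zeta^6/2\ge1-60u^2>0$.

By (b), both sides of (c) are holomorphic for $|\operatorname{Re}s|<T$. They agree on the imaginary axis, and hence throughout the strip. ∎
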